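# Quantum and classical query complexity of sampling from typical Gibbs states

Claude

*Autonomous unpublished manuscript*

**Abstract.** Classical algorithms for thermal states of random local Hamiltonians have advanced quickly. Naghdi and Anschuetz recently argued that sampling from the Gibbs state of the quantum $p$-spin model offers no exponential quantum advantage, and asked whether a polynomial advantage survives.

We show that one does when cost is measured in queries to the $\Theta(N^p)$ couplings. Fix $p\ge3$ and put $\ell=N\min\{\beta^2,1\}$. Whenever $\ell$ exceeds a constant, sampling to small constant error in total variation requires $\Omega(\ell N^{p-1})$ classical queries or $\Omega(\ell^{(p+1)/2})$ quantum queries. The quantum bound is tight up to logarithms when $\beta\le N^{-\alpha}$, for any fixed $\alpha>0$. For $p\ge4$ and sufficiently small constant $\beta$, we give a quantum sampler with vanishing error and $\widetilde O(N^{(p+3)/2+O(\beta)})$ queries, whereas the classical complexity is $\Theta(N^p)$. The query advantage is thus polynomial, but at most quadratic, at these constant temperatures. At $\beta=\sqrt{\log N/N}$ it is exponential.

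## 1 Introduction

Thermal states of random local Hamiltonians are a natural place to test whether quantum computers help on typical instances. Much recent evidence points against a large advantage. For example, local thermal expectations of the Sachdev–Ye–Kitaev (SYK) model can be estimated classically [Zlo26, SZ26]. Naghdi and Anschuetz [NA26] extended this program to sampling. They gave a quasi-polynomial time classical sampler for the quantum $p$-spin model, conditional on a zero-freeness conjecture, and left open whether polynomial quantum–classical separations remain.

Any unconditional answer needs a classical lower bound. The model is specified by $\Theta(N^p)$ couplings, while a sample has only $N$ bits. It is therefore natural to ask how much of the Hamiltonian a sampler has to read.

Here we prove lower bounds for both classical and quantum samplers, and construct high-temperature quantum samplers that beat the classical bound. In those regimes no classical algorithm, however far it improves on [NA26], can match the quantum query cost. None of our results assumes the conjecture of [NA26]. Appendix A shows that the conjecture fails in its stated form, which is uniform over all tilts.

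### 1.1 Informal Presentation of Technical Results

**Definition (Quantum $p$-spin model).** Let $I$ range over the Pauli strings $P_I$ of weight $p$ on $N$ qubits, and let the $J_I$ be independent standard Gaussians. Set
$$H=\sigma\sum_I J_IP_I,\qquad \sigma^{-2}=3^p\binom{N-1}{p-1}.$$
Thus $\sigma^{-2}$ strings act on each site, and $\sum_I\sigma^2=N/p$.

**Definition (Gibbs sampling with queries).** The target is $\pi_J(z)=\langle z|e^{-\beta H}|z\rangle/\operatorname{Tr}e^{-\beta H}$ on $\{\pm1\}^N$. A sampler with output law $q_J$ has *error* $\mathbb E_J\operatorname{TVD}(q_J,\pi_J)$. A classical query returns $J_I$. A quantum query applies $|I,y\rangle\mapsto|I,y\oplus\tilde J_I\rangle$, where $\tilde J_I$ is a finite binary encoding of $J_I$. Operations independent of $J$ are free.

The lower bounds allow encodings of any length, and the algorithms use $\operatorname{polylog}N$ bits. Throughout, $p\ge3$ is fixed and
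$$\ell=N\min\{\beta^2,1\}.$$

#### 1.1.1 Lower Bounds

**Theorem 1.1 (Informal version of Theorem 2.1).** *If $\ell$ exceeds a constant, sampling to small constant error takes $\Omega(\ell N^{p-1})$ classical queries or $\Omega(\ell^{(p+1)/2})$ quantum queries.*

With constant probability, a Gibbs sample has energy at least of order $\sqrt\ell$ standard deviations below that of a uniform string. We show that $T$ quantum queries gain only $O(T^{1/(p+1)})$ standard deviations.

#### 1.1.2 Quantum Samplers

**Theorem 1.2 (Informal version of Theorems 3.1 and 3.2).** *For fixed $\alpha>0$ and $N^{-1/2}\le\beta\le N^{-\alpha}$, error $o(1)$ is achievable with $\widetilde O(\ell^{(p+1)/2})$ quantum queries. For $p\geq4$ and sufficiently small constant $\beta$, it is achievable with $\widetilde O(N^{(p+3)/2+O(\beta)})$ quantum queries.*

**Corollary 1.3 (Separations).** *For sufficiently small constant error, the query complexities satisfy:*

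| $\beta$ | Classical | Quantum |
|---|---|---|
| $\sqrt{\log N/N}$ | $\Omega(N^{p-1})$ | $\operatorname{polylog}N$ |
| $N^{-\alpha}$, $0<\alpha<\frac12$ | $\Omega(N^{p-2\alpha})$ | $\widetilde\Theta(N^{(1-2\alpha)(p+1)/2})$ |
| small constant, $p\ge4$ | $\Theta(N^p)$ | $\Omega(N^{(p+1)/2})$ and $\widetilde O(N^{(p+3)/2+O(\beta)})$ |

The separation in the second row is superquadratic once $\alpha>1/(2p)$.

**Prior work on query separations and Gibbs state preparation.** The closest result we know is due to Chen, Gilyén and de Wolf [CGW24]. They show that approximating the top eigenvector of a gapped $N\times N$ matrix takes $\Theta(N^2)$ classical or $N^{3/2+o(1)}$ quantum entry queries. These are our lower-bound exponents at $p=2$, $\ell=N$. Their lower bound concerns recovery of a planted vector, whereas our instances have nothing planted.

Olivucci et al. [OSHH+26] separate quantum from classical Gibbs sampling for continuous potentials, with oracle access to the potential. The first row of our table is a relative of Fourier sampling [Aar10], and decoded quantum interferometry uses related interference to sample classical spin glasses [ZSSJ26]. Lower bounds on preparing low-energy states of the quantum $p$-spin model [AG26, AGK26] concern circuit complexity. High-temperature fast mixing is known for the SYK model [CZZ26] and for Hamiltonians with bounded total interaction strength per site [Ber26]. Neither class contains our model.

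Our proofs borrow several ideas.

- The quantum lower bound combines the polynomial method [BBCM+01] with tools used to bound Fourier growth [IRRR+21].
- Expansions in clusters of Wick pairs come from [Zlo26] and were adapted to this model in [NA26]. Our recursion is of Kirkwood–Salsburg type [GK71].
- The first sampler is a high-order relative of double-bracket imaginary-time evolution [GSTS+24].
- The second sampler uses conjugated annihilators as in [CZZ26], gap amplification [SB13], and an auxiliary vector resembling the catalysts of [BJY24].

### 1.2 Discussion

At every constant temperature, the quantum lower bound exceeds the square root of the input size, so the query advantage there is at most quadratic. For small $\beta$, our second sampler approaches this limit as $p$ grows. Larger advantages appear as the temperature rises.

Several questions remain open. At high constant temperature our quantum bounds differ by a factor $N^{1+O(\beta)}$, and they give no separation for $p=3$. Our samplers have an error floor of order $\beta^2N^{(3-p)/2}$. We have no nontrivial upper bound at low temperature. Finally, the lower bounds also bound running time, but the upper bounds are stated only for queries and require coherent access to the couplings.

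**Conventions.** $N$ is sufficiently large. Positive constants $c,C$ depend only on $p$, and also on $\alpha$ where it appears. The notation $\widetilde O$ hides powers of $\log N$, *negligible* means $N^{-\omega(1)}$, and $\operatorname{tr}=2^{-N}\operatorname{Tr}$.

## 2 Query lower bounds

**Theorem 2.1 (Lower bounds for Gibbs sampling).** *There are $c,\epsilon_0,\ell_0>0$ such that the following holds for every $\beta>0$ with $\ell\ge\ell_0$. A sampler with error at most $\epsilon_0$ makes at least $c\ell N^{p-1}$ queries if it is classical, and at least $c\ell^{(p+1)/2}$ queries if it is quantum.*

For a $p$-set $A\subseteq[N]$, let $J_A$ be the coupling of the all-$Z$ string on $A$, and let $z_A=\prod_{i\in A}z_i$. Put $M=\binom Np$ and
$$\mathcal E(z)=-M^{-1/2}\sum_AJ_Az_A,\qquad\text{so that}\qquad\langle z|H|z\rangle=-\sqrt{N/(p3^p)}\;\mathcal E(z).$$
Let $\mathcal G$ be the event that $\max_I|J_I|\le\log N$ and $\sum_AJ_A^2\le2M$. Its complement has negligible probability.

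We first show that Gibbs samples make $\mathcal E$ large, and then bound what query algorithms can achieve.

### 2.1 The energy of a Gibbs sample

**Lemma 2.2 (Gibbs samples have low energy).** *There is $c_1>0$ such that, if $\ell\ge1$, then $\mathbb P(\mathcal E(z)\ge c_1\sqrt\ell)\ge c_1$ over $J$ and $z\sim\pi_J$.*

*Proof.* Let $\rho$ be the Gibbs state, and set
$$\mathsf E=-\mathbb E\operatorname{Tr}\rho H,\qquad F=\mathbb E\log\operatorname{tr}e^{-\beta H},\qquad D=\mathbb E\,D(\rho\,\|\,2^{-N}\mathbb 1).$$
Then $F,D\ge0$ and $\beta\mathsf E=F+D$. Cyclically permuting $X,Y,Z$ on one site is a unitary conjugation that preserves the law of $H$. Hence the $3^p$ strings on each support contribute equally to $\mathsf E$, and
$$\mathsf E=\sqrt{3^pN/p}\;\mathbb E\,\mathcal E.\tag{1}$$

Write $-\langle z|H|z\rangle=\sum_iz_ih_i$, where $h_i=h_i(z_1,\dots,z_{i-1})$ collects the sets with largest element $i$. Consider the auxiliary process that draws each $z_i$ in turn with probability proportional to $e^{\beta z_ih_i}$. Under it, $\prod_i\cosh(\beta h_i)$ has mean $2^{-N}\sum_ze^{-\beta\langle z|H|z\rangle}\le\operatorname{tr}e^{-\beta H}$. Each $h_i$ uses fresh couplings, so it is a centered Gaussian of variance $\sigma^2\binom{i-1}{p-1}$. This variance is at least $c$ for $i\ge N/2$. Jensen's inequality gives
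$$F\ge\sum_i\mathbb E\log\cosh(\beta h_i)\ge cN\min\{\beta^2,\beta\}.$$
By (1), $\mathbb E\,\mathcal E\ge c\sqrt\ell$.

If $z$ were uniform and independent of $J$, then $\mathcal E$ would be standard normal, with $\mathbb Ee^{\mathcal E^2/4}=\sqrt2$. The true law of $(J,z)$ has relative entropy at most $\min\{N,D\}$ from that law. The Gibbs variational principle therefore gives $\mathbb E\,\mathcal E^2\le4\min\{N,\beta\mathsf E\}+2$. Together with (1), this yields $\mathbb E\,\mathcal E^2\le C\ell$. The Paley–Zygmund inequality, applied to the positive part of $\mathcal E$, finishes the proof. ∎

### 2.2 The energy reachable with few queries

**Proposition 2.3 (Classical queries).** *The output of a classical $T$-query algorithm satisfies $\mathbb E|\mathcal E(z)|\le1+\sqrt{2TN/M}$.*

*Proof.* Fix the random seed, and let $S(x)$ be the sum of $J_Ax_A$ over the queried sets $A$. For fixed $x$, revealing the couplings in order gives $\mathbb Ee^{tS(x)}\le e^{t^2T/2}$. Hence $\mathbb E\max_x|S(x)|\le\sqrt{2T\log2^{N+1}}\le\sqrt{2TN}$. Given the transcript, the unqueried part of $\sum_AJ_Az_A$ is a centered Gaussian of variance at most $M$. ∎

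**Proposition 2.4 (Quantum queries).** *Let $1\le T\le N^{(p+1)/2}$ and $\lambda=T^{1/(p+1)}$. For every $K>0$, the output of a quantum $T$-query algorithm satisfies*
$$\mathbb P(\mathcal E(z)\ge K\lambda)\le e^{(C-2K)\lambda^2}+\mathbb P(\mathcal G^c).$$

*Proof.* For $\theta\in\mathbb R$ and $x\in\{\pm1\}^N$, define
$$f(\theta,x,z)=\mathbb E\Big[q_J(z)\prod_A(\cos\theta-x_AJ_A\sin\theta)^2\Big]=\sum_{k\ge0}\theta^kf_k(x,z).$$
The factors of the product are independent, nonnegative and of mean one. So $f(\theta,x,\cdot)$ is a probability distribution for every real $\theta$.

By induction on the queries, each final amplitude is a finite sum of bounded functions of at most $T$ couplings. Thus $q_J(z)$ is such a sum with $2T$ in place of $T$, and $f$ is a trigonometric polynomial in $\theta$ of degree at most $4T$. Bernstein's inequality says that a trigonometric polynomial of degree $d$ bounded by $1$ has $k$th derivative bounded by $d^k$. Applying it to $\sum_z\pm f(\theta,x,z)$, for every choice of signs, gives
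$$\sum_z|f_k(x,z)|\le(4T)^k/k!\qquad\text{for all }x.\tag{2}$$

Every $x_A$ comes with a factor $\sin\theta$, so $f_k(\cdot,z)$ has degree at most $pk$. A function $g$ of degree at most $d$ on the uniform hypercube satisfies
$$\|g\|_\infty\le\binom N{\le d}^{1/2}\|g\|_2\le\binom N{\le d}^{1/2}e^d\|g\|_1,$$
by Cauchy–Schwarz and hypercontractivity [OD14, Theorem 9.22]. For $k\ge1$ we have $\binom N{\le pk}\le(e\max\{N/k,1\})^{pk}$. Averaging (2) over $x$ and using $k^k\ge k!$ therefore gives
$$\sum_z|f_k(z,z)|\le\frac{(CT)^k}{k!}\Big(\frac{N^{pk/2}}{k!^{p/2}}+1\Big).$$

Choose $\theta=\arctan(\lambda/\sqrt M)$. For $\gamma\ge1$ and $y\geq0$, $\sum_ky^k/k!^\gamma\le\exp(\gamma y^{1/\gamma})$. Since $\lambda\le\sqrt N$,
$$\sum_zf(\theta,z,z)\le\exp\big(C(T\theta N^{p/2})^{2/(p+2)}\big)+e^{CT\theta}\le e^{C'\lambda^2}.$$
The left side is the expectation of $\prod_A(\cos\theta-z_AJ_A\sin\theta)^2$ over $J$ and the algorithm's output $z$. On $\mathcal G$ we have $|J_A\tan\theta|\le1/2$, so $\log(1+u)\ge u-u^2$ shows that this product is at least $\exp(2\lambda\mathcal E(z)-5\lambda^2)$. Markov's inequality completes the proof. ∎

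*Proof of Theorem 2.1.* Take $\epsilon_0=c_1/2$. By Lemma 2.2, the sampler's output has $\mathcal E\ge c_1\sqrt\ell$ with probability at least $c_1/2$. Classically, Proposition 2.3 gives $c_1^2\sqrt\ell/2\le1+\sqrt{2TN/M}$. In the quantum case we may assume $T\le N^{(p+1)/2}$, and Proposition 2.4 with a large constant $K$ gives $c_1\sqrt\ell\le K\max\{T,1\}^{1/(p+1)}$. Both claims follow when $\ell_0$ is large. ∎

## 3 Quantum samplers for the quantum $p$-spin model

Write $\delta=\beta^2N^{(3-p)/2}$.

**Theorem 3.1 (Matching upper bound).** *Fix $\alpha>0$. For $N^{-1/2}\le\beta\le N^{-\alpha}$, there is a quantum sampler with error at most $C\delta$ that makes $\widetilde O(\ell^{(p+1)/2})$ queries.*

**Theorem 3.2 (High constant temperature).** *There are $\beta_0,C>0$ such that, for $N^{-1/2}\le\beta\le\beta_0$ and $C\delta\le\epsilon\le1$, there is a quantum sampler with error at most $\epsilon$ that makes $\widetilde O(\ell^{(p+3)/2}N^{C\beta}/\epsilon)$ queries.*

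Sections 3.1 and 3.2 develop shared tools. Sections 3.3 and 3.4 prove the two theorems.

We work in the space $\mathcal K$ of $N$-qubit operators with inner product $\operatorname{tr}(u^\dagger v)$, on which $H$ acts by left multiplication. This is the state space of two qubits per site. The identity operator $\Omega$ corresponds to $N$ Bell pairs, and the Pauli strings form an orthonormal product basis. Let $Q_j$ project onto the strings that are nontrivial at site $j$, and let $W=\sum_jQ_j$ be the weight.

For a random vector, put $\|v\|_*=(\mathbb E\|v\|^2)^{1/2}$. Define
$$\bar Z_b=\mathbb E\operatorname{tr}e^{-bH},\qquad\psi_b=\bar Z_b^{-1/2}e^{-bH/2}\Omega.$$
Then $\|\psi_b\|_*=1$. Jensen's inequality and Wick's theorem give $1\le\bar Z_b\le e^{b^2N/2p}$. Measuring the system qubits of $\psi_\beta/\|\psi_\beta\|$ samples $\pi_J$. Consequently, preparing a unit vector $v$ with $\|1_{\mathcal G}(v-\psi_\beta)\|_*\le\eta$, up to a phase, gives a sampler with error at most $2\eta+\mathbb P(\mathcal G^c)$.

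For a *word* $w=(I_1,\dots,I_n)$, write $|w|=n$, $J_w=J_{I_1}\cdots J_{I_n}$ and $P_w=P_{I_1}\cdots P_{I_n}$. Let $V(w)$ be the set of sites its letters touch. By Wick's theorem, $\mathbb EJ_w$ counts the pairings of positions that match equal letters.

### 3.1 Simulating evolution at low weight

A *block-encoding* of $B$ with normalization $a$ is a unitary with $B/a$ as a block. Normalizations add under sums and multiply under products. We use two standard results.

- **Sparse matrices** [GSLW19, Lemma 48]. Suppose a matrix has entries of modulus at most $1$, supported on a known pattern with at most $s_r$ positions per row and $s_c$ per column. Then two evaluations of its entries give a block-encoding with normalization $\sqrt{s_rs_c}$.
- **Simulation** [LW18]. Let $A$ and $B$ be Hermitian, with $A$ known and $B$ block-encoded with normalization $a$. Then $e^{it(A+B)}$ can be implemented to error $\eta$ with $O(1+a|t|)$ uses of the block-encoding, up to a factor polylogarithmic in $|t|(\|A\|+a)/\eta$.

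Call a random vector *$s$-dominated* if it equals $\sum_wJ_wv_w$, where each $v_w$ is deterministic, has weight at most $p|w|$, and has norm at most $(s\sigma)^{|w|}/|w|!$. The vector $\Omega$ is $0$-dominated. The operators $Q_j$ and $e^{i\theta W}$ preserve $s$-domination. By the binomial theorem, applying $e^{\zeta H}$ replaces $s$ by $s+|\zeta|$.

**Lemma 3.3 (Truncated evolution).** *Let $N^{-1/2}\le s\le1$ and $L=\min\{N,\lceil s^2N\log^2N\rceil\}$, and let $\Pi$ project onto $W\le L$. There is a Hermitian $\hat H$ such that, for $|t|\le s$:*

1. *$e^{it\hat H}$ can be implemented to negligible error with $\widetilde O((s^2N)^{(p+1)/2})$ queries.*
2. *For $s$-dominated $v$, both $\|(1-\Pi)v\|_*$ and $\|1_{\mathcal G}(e^{itH}-e^{it\hat H})v\|_*$ are negligible.*

*Proof.* Let $\hat H$ be $\Pi H\Pi$ with the couplings clipped to $[-\log N,\log N]$ and rounded to $\log^2N$ bits. Its entry between Pauli strings $x$ and $y$ involves at most one coupling $J_I$. Let $a$ and $a'$ count the sites of $I$ at which $x$ and $y$, respectively, are trivial. Then $a+a'\le p$.

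The entries of type $(a,a')$ occupy at most $3^pN^aL^{p-a}$ positions per column and $3^pN^{a'}L^{p-a'}$ per row. Summing over types gives a block-encoding with $O(1)$ queries and normalization
$$C\sigma(NL)^{p/2}\log N=\widetilde O(\sqrt N\,L^{p/2}).$$
Simulating for time at most $s$ proves the first claim.

Since $\mathbb EJ_wJ_{w'}\ge0$, an $s$-dominated vector satisfies
$$\|2^Wv\|_*^2\le\mathbb E\exp\Big(2^{p+1}s\sigma\sum_IJ_I\Big)\le e^{Cs^2N}.$$
If $L<N$, it follows that the part of $e^{iuH}v$ with weight above $L-p$ is negligible for $|u|\le s$. The operator $H-\Pi H\Pi$ vanishes on weights at most $L-p$, and has norm at most $N^p$ on $\mathcal G$. If $L=N$, it is zero. Rounding has negligible effect, so Duhamel's formula proves the second claim. ∎

### 3.2 An annealed cluster bound

We use the following terms for words.

- A word is *connected* if it is nonempty and the supports of its letters form a connected hypergraph.
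- It is *rooted at* $R\subseteq[N]$ if every connected component meets $R$.
- It is *closed* if $P_w$ is a multiple of the identity.
- It is *dependent* if some nonempty subsequence is closed.

**Lemma 3.4 (Counting rooted words).** *Let $n=|R|+pm$. At most $\sigma^{-2m}n^m$ words of length $m$ are rooted at $R$, and at most $\sigma^{-2m}n^m(2n^2/N)^{p-1}$ of them are dependent. Moreover, $n^m/m!\le e^{|R|}(ep)^m$.*

*Proof.* Explore sites in a queue that starts with $R$. On processing a site, reveal the unrevealed letters containing it, in order of position, and append their new sites to the queue. For each letter, record the rank of the site that revealed it. There are at most $n^m$ records. Given the record, each letter must contain an already determined site when it is revealed, which leaves at most $\sigma^{-2}$ choices.

Now fix the record and make these choices uniformly, drawing the other $p-1$ sites of each letter one at a time. Each draw repeats a previously seen site with conditional probability at most $2n/N$. A closed subsequence of $s\ge2$ letters covers each of its sites at least twice, so it touches at most $ps/2$ sites. One of them was seen before any of its draws. Hence at least
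$$(p-1)s-(ps/2-1)\ge p-1$$
draws are repeats. A union bound over which $p-1$ draws these are proves the second claim. The last claim follows from $(n/p)^m/m!\le e^{n/p}$. ∎

Let $H_U$ be the sum of the terms of $H$ supported in $U$, and set $r=(64ep)^{-1/2}$.

**Lemma 3.5 (Cluster bound).** *Let $j\in U\subseteq[N]$, $O\in\{1,Q_j\}$ and $0\le t\le r$. Let $\zeta_1,\zeta_2,\zeta_3\in\mathbb C$ have modulus at most $r$ and real sum $-b/2$. Let $c_w$ be deterministic coefficients with $|c_w|\le(t\sigma)^{|w|}/|w|!$, supported on connected words with $j\in V(w)\subseteq U$ and $|w|\ge k$. Then*
$$\Big\|e^{\zeta_1H}Oe^{\zeta_2H}\sum_wc_wJ_wP_w\,e^{\zeta_3H_{U\setminus V(w)}}\Omega\Big\|_*\le C\,2^{|U^c|}(t/r)^k\bar Z_b^{1/2}.$$
*If all the words are closed and $J_w$ is replaced by $J_w-\mathbb EJ_w$, the bound gains a factor $N^{(1-p)/2}$. Also, $\|e^{\zeta_1H}Oe^{(\zeta_2+\zeta_3)H}\Omega\|_*\le C\bar Z_b^{1/2}$.*

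*Proof.* Expand the squared norm as a sum over eight words: two marked words $w,w'$, and one word from each of the six exponentials. The series converges absolutely in expectation.

Let $R=U^c\cup\{j\}$. Call a letter *inner* if its component in the concatenation of the eight words meets $R$. All marked letters are inner. Fix the inner subwords, and let $S$ consist of $R$ and their sites.

The other letters are arbitrary strings supported in $S^c$, and they commute with the inner letters and with $O$. Summing over them and over their interleavings with the inner letters produces the factor
$$\|e^{(\zeta_1+\zeta_2+\zeta_3)H_{S^c}}\Omega\|^2=\operatorname{tr}e^{-bH_{S^c}},$$
and leaves each inner subword of an exponential with its usual Taylor coefficient. This factor is independent of the inner couplings. Its mean is at most $\bar Z_b$, by Jensen's inequality conditional on $H_{S^c}$.

The inner operators contribute a matrix element of modulus at most one. Merging the eight inner subwords by the multinomial theorem, we bound the mean squared norm by $(t/r)^{2k}\bar Z_b$ times
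$$\sum_{u\text{ rooted at }R}\frac{(8r\sigma)^{|u|}}{|u|!}\,\mathbb EJ_u=\sum_{m\ge0}\frac{(32r^2\sigma^2)^m}{m!}\,\#\{\text{words of length }m\text{ rooted at }R\}.\tag{3}$$
The equality uses the $(2m)!/(2^mm!)$ pairings of $2m$ positions, keeping one letter per pair. By Lemma 3.4, (3) is at most $2e^{|R|}$. This proves the first claim. Taking the marked words empty proves the last.

In the centered case, Wick's theorem retains only pairings in which some letter of $w$ is paired outside $w$. Since $w$ is closed, the letters of $w$ paired outside it form a closed word. Thus only dependent words are counted on the right of (3), and Lemma 3.4 bounds their contribution by $C4^{|R|}N^{1-p}$. ∎

### 3.3 Proof of Theorem 3.1

Write $H=\sum_{|d|\le p}H^{(d)}$, where $H^{(d)}$ changes the weight by $d$. Then $H^{(d)\dagger}=H^{(-d)}$, and
$$H(\theta):=e^{i\theta W}He^{-i\theta W}=\sum_de^{id\theta}H^{(d)}.$$
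A *pulse sequence* is a finite product $\mathcal U(b)=\prod_ae^{is_abH(\theta_a)}$ with real $s_a,\theta_a$. Associate with it
$$\mathcal V(b)=e^{bH/2}\mathcal U(b),\qquad G(b)=\mathcal V'\mathcal V^{-1}=\sum_{n\ge1}b^{n-1}G_n.$$
Writing $\mathcal V=e^{bY_0}\cdots e^{bY_m}$, we have
$$G(b)=\sum_ae^{b\operatorname{ad}Y_0}\cdots e^{b\operatorname{ad}Y_{a-1}}Y_a.\tag{4}$$
In particular, $G_n$ is a homogeneous Lie polynomial of degree $n$ in the $H^{(d)}$.

**Lemma 3.6 (Cancelling the raising terms).** *For each $k$ there is a pulse sequence, depending only on $p$ and $k$, such that $G_1,\dots,G_k$ have no weight-raising part.*

*Proof.* Treat the $H^{(d)}$ as free symbols, and induct on $k$, starting from $\mathcal U=1$. Suppose the claim holds through degree $k-1$, and let $Y$ be the weight-raising part of $G_k$.

The elements $iH(\theta)$ span, over $\mathbb R$, the anti-Hermitian elements of degree one. Their nested commutators therefore span, over $\mathbb R$, the anti-Hermitian Lie polynomials of degree $k$. A product of nested group commutators thus gives a pulse sequence
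$$\mathcal C(b)=\exp\big(b^k(Y^\dagger-Y)/k+O(b^{k+1})\big).$$
Replacing $\mathcal U$ by $\mathcal U\mathcal C$ leaves $G_1,\dots,G_{k-1}$ unchanged and adds $Y^\dagger-Y$ to $G_k$. ∎

*Proof of Theorem 3.1.* Choose $k$ with $\alpha(k-1)\ge p$, and take $\mathcal U$ from Lemma 3.6. Expand (4) in the couplings. A nested commutator of local terms vanishes unless its word $w$ is connected, and it sends $\Omega$ to a multiple of $P_w$. Hence
$$bG(b)\Omega=\sum_{w\text{ connected}}c_wJ_wP_w\Omega,\qquad|c_w|\le(Cb\sigma)^{|w|}/|w|!.$$
For $n\le k$, the vector $G_n\Omega$ is a multiple of $\Omega$, so the non-closed words of length $n$ sum to zero.

Define the deterministic scalar $g(b)=b^{-1}\sum_{|w|\le k}c_w\,\mathbb EJ_w\operatorname{tr}P_w$. Then $b(G-g)\Omega$ consists of centered closed words, which have length at least two, and of words longer than $k$. Group the words by their least site. For $0<b\le\beta$, Lemma 3.5 gives
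$$\|(\mathcal U'\mathcal U^{-1}+H/2-g)\psi_b\|_*=\bar Z_b^{-1/2}\|e^{-bH/2}(G-g)\Omega\|_*\le\eta(b):=C\big(bN^{(3-p)/2}+Nb^k\big).$$

It follows that $\xi_b=\mathcal U(b)^{-1}\psi_b$ satisfies $\|\partial_b\xi_b-\omega(b)\xi_b\|_*\le\eta(b)$, where $\omega=-g-\bar Z_b'/(2\bar Z_b)$ is deterministic. Since $\|\xi_b\|_*=1$ for all $b$, we have $|\operatorname{Re}\omega|\le\eta$. Integrating shows that, up to a phase,
$$\|\mathcal U(\beta)\Omega-\psi_\beta\|_*\le2\int_0^\beta\eta(b)\,db\le C\delta.$$
There are $O(1)$ pulses, each of duration $O(\beta)$, and every intermediate state is $O(\beta)$-dominated. Lemma 3.3 implements them with $\widetilde O(\ell^{(p+1)/2})$ queries in total. ∎

### 3.4 Proof of Theorem 3.2

Put $Q_j(\zeta)=e^{\zeta H}Q_je^{-\zeta H}$, so that $Q_j(-b/2)\psi_b=0$. We show that $\partial_b\psi_b$ nearly has a short preimage under the adjoints of these annihilators. This estimate takes the place of a spectral gap.

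**Proposition 3.7 (Decomposing the derivative).** *For small enough $\beta_0$ and $0<b\le\beta\le\beta_0$, there are random vectors $\phi_1,\dots,\phi_N$ with $Q_j(b/2)\phi_j=\phi_j$ and*
$$\Big\|\partial_b\psi_b-\sum_j\phi_j\Big\|_*\le CbN^{(3-p)/2}.$$
*For $|\zeta|\le r/2$, both $\|Q_j(\zeta)\phi_j\|_*$ and $\|Q_j(\zeta)\psi_b\|_*$ are at most $C$. Each $\phi_j$ is $C/\beta$ times a $4\beta$-dominated vector.*

*Proof.* All sums over $w$ in this proof run over connected words. Set
$$a_w=(-b\sigma)^{|w|}/|w|!,\qquad\kappa_w=a_w\,\mathbb EJ_w\operatorname{tr}P_w,\qquad E_U=e^{-bH_U}\Omega.$$
Counting pairings as in (3) gives, for small $\beta_0$,
$$\sum_{w:\,j\in V(w)}|w|\,8^{|V(w)|}|\kappa_w|\le\sum_{m\ge1}2m\,8^{pm}(b^2/2)^m\,e\,(ep)^m\le\tfrac12.\tag{5}$$
Separating one connected component from a word in the exponential series gives the exact identities
$$E_U=E_{U\setminus j}+\sum_{w:\,j\in V(w)\subseteq U}a_wJ_wP_wE_{U\setminus V(w)},\tag{6}$$
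$$b\,\partial_bE_{[N]}=\sum_w|w|\,a_wJ_wP_wE_{V(w)^c}.\tag{7}$$

An *atom at $U$* is a vector of the form
$$\sum_{w:\,V(w)\subseteq U}g_w(a_wJ_wP_w-\kappa_w)E_{U\setminus V(w)},$$
with deterministic $|g_w|\le p|w|$. Let $[v]$ be the infimum of $\sum_i|\lambda_i|2^{|U_i^c|}$ over all ways of writing $v$ as a finite combination of atoms at sets $U_i$ with deterministic coefficients $\lambda_i$. This quantity obeys the triangle inequality. We claim that
$$\mu:=b\,\partial_bE_{[N]}-b(\bar Z_b'/\bar Z_b)E_{[N]}\qquad\text{satisfies}\qquad[\mu]\le\tfrac32.\tag{8}$$

Let $\bar E_m$ be the average of $E_U$ over $|U^c|=m$, and let $Z_m=\mathbb E\operatorname{tr}\bar E_m$. Thus $Z_0=\bar Z_b$, and $Z_m$ is nonincreasing by Jensen's inequality. Average (6) over $j\in U$ and over $U$. By permutation symmetry, for $m<N$,
$$\bar E_m=\bar E_{m+1}+\sum_s\gamma_{m,s}\bar E_{m+s}+\Delta_m,\qquad Z_m=Z_{m+1}+\sum_s\gamma_{m,s}Z_{m+s}.$$
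Here $\gamma_{m,s}$ is the sum of $\kappa_w$ over the words in (6) with $|V(w)|=s$. The vector $(N-m)\Delta_m$ is an average of atoms with $g_w=|V(w)|$, so
$$[\Delta_m]\le2^m/(N-m)\le4^m/N.$$

By (5), $\sum_s8^s|\gamma_{m,s}|\le1/2$. In particular $Z_m\le2Z_{m+1}$, so $Z_0/Z_m\le2^m$. The vectors $F_m=(Z_0/Z_m)\bar E_m$ satisfy
$$F_m-F_{m+1}=\sum_s\gamma_{m,s}\frac{Z_{m+s}}{Z_m}(F_{m+s}-F_{m+1})+\frac{Z_0}{Z_m}\Delta_m.$$
Telescoping the differences on the right and inducting downward from $m=N-1$ gives $[F_m-F_{m+1}]\le2\cdot8^m/N$. Hence $[F_s-F_0]\le8^s/N$.

Identity (7) and its expected trace now give
$$\mu=\Delta+\sum_w|w|\,\kappa_w\frac{Z_{|V(w)|}}{Z_0}\big(F_{|V(w)|}-F_0\big),$$
where $\Delta$ is the atom at $[N]$ with $g_w=|w|$. Summing (5) over $j$ proves (8).

Fix a representation of $\mu$ of cost at most $2$. Put the closed words of each atom into $\mu_0$. Put every other word, for which $\kappa_w=0$, into $\mu_j$, where $j$ is the least site at which $P_w$ is nontrivial. Then $\mu=\mu_0+\sum_j\mu_j$. Also $Q_j\mu_j=\mu_j$, because $E_{U\setminus V(w)}$ is trivial at $j$. Define $\phi_j$ and note that
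$$\phi_j:=\frac{e^{bH/2}\mu_j}{2b\bar Z_b^{1/2}},\qquad\partial_b\psi_b=\frac{e^{bH/2}\mu}{2b\bar Z_b^{1/2}}.$$
Then $Q_j(b/2)\phi_j=\phi_j$.

Since $|g_w|\le p2^{|w|}$, Lemma 3.5 applies to each atom with $t=2b$. Its first claim, with $k=1$ and $(\zeta_1,\zeta_2,\zeta_3)=(\zeta,b/2-\zeta,-b)$, bounds $Q_j(\zeta)\phi_j$. Its centered claim, with $k=2$ and the words grouped by least site, bounds the contribution of $\mu_0$. Its last claim bounds $Q_j(\zeta)\psi_b$.

Finally, $\phi_j$ has no constant term, and its coefficients in degree $n\ge1$ have norm at most $(C/b)(4b\sigma)^n/n!\le(C/\beta)(4\beta\sigma)^n/n!$. ∎

We next replace the annihilators by operators built from real-time evolution. Write $\phi_b=(\phi_1,\dots,\phi_N)$, so that $\|\phi_b\|_*\le C\sqrt N$.

**Lemma 3.8 (Implementable annihilators).** *Let $N^{-1/2}\le\beta\le\beta_0$. For $0<b\le\beta$ there is a map $B_b:\mathcal K\to\mathcal K^N$ with*
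$$\|1_{\mathcal G}B_b\psi_b\|_*\le CN^{1-3p},\qquad\|1_{\mathcal G}(\partial_b\psi_b-B_b^\dagger\phi_b)\|_*\le C\delta/\beta.$$
*Up to negligible error, and controlled on $b$, it has a block-encoding with normalization $\widetilde O(\sqrt\ell\,N^{C\beta})$ that uses $\widetilde O(\ell^{(p+1)/2})$ queries.*

*Proof.* Assume $\beta_0\le r/20$. Let $n=\lceil3p\log N\rceil$ and $\tau=\min\{n\beta,r/20\}$, so that $\tau\ge\beta$. Let $x_1,\dots,x_n$ be the roots of the Chebyshev polynomial $\mathsf T_n$, and put $t_k=\tau x_k$. Discrete orthogonality shows that every polynomial $q$ of degree below $n$ satisfies
$$q(b/2)=\sum_kc_k\,q(it_k),\qquad q(-b/2)=\sum_k\bar c_k\,q(it_k),$$
where
$$c_k=\frac1n\Big(1+2\sum_{m=1}^{n-1}\mathsf T_m(x_k)\,\mathsf T_m\Big(\frac b{2i\tau}\Big)\Big).$$
Since $|\mathsf T_m(iy)|\le e^{m|y|}$ for real $y$, we have $\sum_k|c_k|\le\Lambda:=2ne^{n\beta/2\tau}$. Note that $\Lambda\le2ne^{n/2}$ and $\Lambda=\widetilde O(N^{C\beta})$.

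By Proposition 3.7 and Cauchy's estimates, $Q_j(\zeta)\phi_j$ and $Q_j(\zeta)\psi_b$ are within $C10^{-n}$ of their Taylor polynomials of degree $n-1$ on $|\zeta|\le\tau$. Therefore
$$\Big\|\sum_kc_kQ_j(it_k)\phi_j-\phi_j\Big\|_*+\Big\|\sum_k\bar c_kQ_j(it_k)\psi_b\Big\|_*\le C\Lambda10^{-n}\le CN^{-3p}.$$

Apply Lemma 3.3 with $s=6\tau$, so that $L=\widetilde O(\ell)$, and define
$$(B_bv)_j=\sum_k\bar c_k\,e^{it_k\hat H}Q_j\Pi\,e^{-it_k\hat H}v.$$
On $\psi_b$ and $\phi_j$, replacing the factors of $Q_j(it_k)$ one at a time by their truncations has negligible effect, by Lemma 3.3. Since $\delta\ge N^{(1-p)/2}$, both estimates follow.

The map $v\mapsto(Q_j\Pi v)_j$ is independent of $J$ and has norm at most $\sqrt L$. Hence $B_b$ has a block-encoding with normalization $\Lambda\sqrt L$ and the stated cost. ∎

*Proof of Theorem 3.2.* We add a clock register and send a wave packet through it, raising the inverse temperature from $0$ to $\beta$.

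The clock $u$ takes values on a grid of spacing $h=N^{-p-2}$ in $\mathbb R/4\mathbb Z$, with squared norm $h\sum_u\|\cdot\|^2$. Let $b(u)$ be $\beta$ times a fixed smooth nondecreasing function on $[0,4)$ that equals $0$ on $[0,1]$ and $1$ on $[2,4)$. Let $\chi$ be a fixed smooth bump supported in $(0,1)$, scaled to have norm one on the grid. Set $B_0=0$ and $\phi_0=0$.

On pairs $(x(u),y(u))\in\mathcal K\oplus\mathcal K^N$, run the evolution
$$\partial_tx=-\mathsf Dx+\lambda B_{b(u)}^\dagger y,\qquad\partial_ty=-\lambda B_{b(u)}x,\tag{9}$$
where $\mathsf Dx(u)=(x(u+h)-x(u-h))/2h$ and $\lambda=C\sqrt\ell/\epsilon$. The generator is anti-Hermitian, so the evolution is unitary. For $0\le t\le2$, compare it with
$$x_t(u)=\chi(u-t)\,\psi_{b(u)},\qquad y_t(u)=\lambda^{-1}\chi(u-t)\,b'(u)\,\phi_{b(u)}.$$
At $t=0$ this pair is $(\chi\otimes\Omega,0)$, which costs no queries. At $t=2$ it is $(\chi(\cdot-2)\otimes\psi_\beta,0)$. Substituting it into (9) leaves the residuals
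$$(\mathsf D-\partial_u)x_t+\chi b'\,(\partial_b\psi_b-B_b^\dagger\phi_b)\qquad\text{and}\qquad-\lambda^{-1}\chi'b'\phi_b+\lambda\chi B_b\psi_b.$$

We have $\mathbb E\langle\psi_b,e^{\pm H}\psi_b\rangle=\bar Z_{b\mp1}/\bar Z_b\le e^{CN}$. The corresponding $m$th moments of $H$ are therefore $O(N^m)$ for $m\le4$. This gives $\|\partial_u^2x_t(u)\|_*\le CN^2$, so the term $(\mathsf D-\partial_u)x_t$ has norm $O(hN^2)=O(\delta)$.

For the other terms use Lemma 3.8, $b'\le C\beta$ and $\lambda\le CN^{p/2}$. On $\mathcal G$, the total residual has $\|\cdot\|_*$-norm $O(\delta+\sqrt\ell/\lambda)$. By Duhamel's formula, the same bound holds for the distance between the true and comparison states at time $2$. With the constants in $\lambda$ and in $\epsilon\ge C\delta$ large enough, the sampling error is at most $\epsilon$.

The operator $\mathsf D$ is independent of $J$ and has norm at most $1/h$. The simulation theorem therefore implements (9) to negligible error with $\widetilde O(\lambda\sqrt\ell\,N^{C\beta})$ uses of the block-encoding from Lemma 3.8. The total is $\widetilde O(\ell^{(p+3)/2}N^{C\beta}/\epsilon)$ queries. ∎

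## Appendix A. Zeros of the tilted partition function

Let $Z_y(\beta)=\sum_ze^{y\cdot z}\langle z|e^{-\beta H}|z\rangle$. The conjecture of [NA26] implies that, with high probability, a fixed disk about $\beta=0$ is free of zeros of $Z_y$ for all $y\in\mathbb R^N$. The following proposition rules this out. It concerns worst-case tilts, and makes no claim about the tilts visited by the sampler of [NA26].

**Proposition A.1.** *With probability $1-o(1)$, there is $y\in\mathbb R^N$ for which $Z_y$ has a zero with $|\beta|\le C/\sqrt N$.*

*Proof.* Fix $y_i=x_i\in\{\pm1\}$ for $i\ge2$, and write $Z_y=e^{y_1}f_+(\beta)+e^{-y_1}f_-(\beta)$. The meromorphic function $g=f_+/f_-$ satisfies $g(0)=1$ and
$$g'(0)=-2\sigma\tanh(1)^{p-1}\sum_{A\ni1}J_Ax_{A\setminus1}.$$
Choose $x_2,x_3,\dots$ in turn so that the sets with largest element $i$ contribute nonnegatively to this sum. The contributions are absolute values of independent Gaussians of variance $\binom{i-2}{p-2}$. Hence $|g'(0)|\ge c\sqrt N$ with probability $1-o(1)$.

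Suppose that $Z_y\ne0$ on $|\beta|<R$ for every real $y_1$. Then $g$ omits the negative reals on that disk. By the open mapping theorem it also omits $0$ and $\infty$. Thus $\sqrt g$ is holomorphic with positive real part, and Schwarz's lemma gives $|g'(0)|\le4/R$. So $R\le C/\sqrt N$. ∎
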